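\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}^n}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\D}{D^2}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Affine Isoperimetric Inequalities for the Weighted Approximation of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of weighted piecewise affine approximation of a convex function on $\R^n$ is asymptotically described by a weighted affine surface area. We prove that this functional satisfies the affine isoperimetric inequality, with the classical constant, for every weight $\omega$ such that $\omega^{-1/(n+2)}$ is convex, and so for every log-concave weight. We find all cases of equality and show that no other locally Lipschitz weight satisfies the inequality on all convex bodies. For the weight $e^{-t}$, the log-concave densities that are hardest to approximate have compact support, so they are never Gaussian. On the line they are powers of the cosine.
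\end{abstract}

\section{Introduction}
Let $C\subset\R^{n+1}$, $n\geq1$, be a convex body (a compact convex set with non-empty interior), and let $\kappa_C$ be the generalized Gaussian curvature of its boundary. The \textit{affine isoperimetric inequality} bounds the affine surface area $\Omega(C)=\int_{\bd C}\kappa_C^{1/(n+2)}\dif\Hn$ in terms of the volume:
\begin{align}\label{classical}
\Omega(C)^{\frac{n+2}{n}}\leq a_nV_{n+1}(C),\qquad a_n=(n+1)\,\sigma_n^{2/n},
\end{align}
where $\sigma_n=\Hn(\mathbb{S}^n)$. Equality holds precisely for ellipsoids (see \cite[Section 10.5]{schneider} and \cite{hug}). Combined with the asymptotic formula of Gruber \cite{gruber}, this says that among smooth convex bodies of given volume, ellipsoids are asymptotically the hardest to approximate by circumscribed polytopes.

When volume is measured with a density $\omega$, the two quantities in \eqref{classical} become
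\begin{align}\label{weighted}
\Omega_\omega(C)=\int_{\bd C}\kappa_C^{\frac{1}{n+2}}\,\omega^{\frac{n}{n+2}}\dif\Hn,\qquad V_\omega(C)=\int_C\omega(z)\dif z.
\end{align}
Integrals of the first type occur in weighted best approximation \cite{ludwig}, for weighted floating bodies \cite{werner,blw}, and for random polytopes \cite{bfh}. For the weight that represents spherical volume, $\Omega_\omega$ is the floating area. Besau and Werner \cite{bw} proved that for $n\geq2$, under a containment condition, it is at most that of a geodesic ball of the same volume. We know of no counterpart of \eqref{classical} for a general class of weights.

Several functional versions of \eqref{classical} exist. Artstein-Avidan, Klartag, Sch\"utt, and Werner \cite{aksw} proved a reverse logarithmic Sobolev inequality. Caglar et al.\ \cite{cfglsw} showed that
\begin{align}\label{caglar}
\int(\det\D v)^{\theta}e^{-(1-2\theta)v}e^{-\theta\,x\cdot\nabla v}\dif x\leq(2\pi)^{n\theta}\Bigl(\int e^{-v}\dif x\Bigr)^{1-2\theta}
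\end{align}
for $0\leq\theta\leq1$ and convex $v$ such that $e^{-v}$ has its barycenter at the origin. Gaussians are extremal in both results. Li, Sch\"utt, and Werner \cite{lsw} applied \eqref{caglar} to the affine surface area that arises from floating functions, for $v$ homogeneous of degree two. Approximation errors of a function and of its symmetrizations are compared in \cite{hn,hm}.

Our starting point is a theorem of Ba\^eta \cite{baeta}. Write $\Conv(\R^n)$ for the set of lower semicontinuous convex functions $u:\R^n\to(-\infty,+\infty]$ whose domain $\dom u=\{u<+\infty\}$ has non-empty interior. For $p>0$ and a positive continuous weight $\omega$ on the epigraph $\epi u$, put
\begin{align*}
Z_p(u,\omega)=\int_{\dom u}(\det\D u(x))^{\frac{p}{n+2p}}\,\omega(x,u(x))^{\frac{n}{n+2p}}\dif x,
\end{align*}
where the Hessian is taken in the sense of Aleksandrov. Let $\triangle_p(u,P^c_{(m)},\omega)$ be the least value of $\int_{\dom u}(u-l)^p\,\omega(x,u(x))\dif x$ over all maxima $l\leq u$ of at most $m$ affine functions. Suppose that $\dom u$ is compact and that $u$ is Lipschitz and of class $C^2_+$ in its interior. Then \cite[Theorem 1]{baeta} states that
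\begin{align}\label{baeta}
\lim_{m\to+\infty}m^{\frac{2p}{n}}\triangle_p(u,P^c_{(m)},\omega)=\frac{\delta_{p,n}}{2^p}\,Z_p(u,\omega)^{\frac{n+2p}{n}},
\end{align}
where $\delta_{p,n}$ is Zador's constant. For $\omega(x,t)=e^{-t}$, the functional $Z_1$ is the weighted functional affine surface area of \cite{sttw}. For this weight, $Z_p$ is the left side of \eqref{caglar} without the factor $e^{-\theta\,x\cdot\nabla v}$, so \eqref{caglar} does not bound it.

We ask how large the limit in \eqref{baeta} can be when the weighted volume of the epigraph is fixed. For which weights does the classical bound survive, and which functions are hardest to approximate?

\begin{teo}\label{main}
Let $u\in\Conv(\R^n)$, and let $\omega$ be positive, continuous, and integrable on $\epi u$. If $\omega^{-1/(n+2)}$ is convex on $\epi u$, then
\begin{align*}
Z_1(u,\omega)^{\frac{n+2}{n}}\leq a_n\int_{\epi u}\omega(x,t)\dif x\dif t.
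\end{align*}
Equality holds if and only if $u$ is a quadratic polynomial on $\R^n$ with positive definite Hessian and $\omega^{-1/(n+2)}$ is affine on $\epi u$.
\end{teo}

\noindent The theorem covers all log-concave weights, and it assumes no symmetry, centering, or smoothness. The condition on $\omega$ is the natural one: among locally Lipschitz weights, it is equivalent to the weighted form of \eqref{classical} for all convex bodies (Theorem \ref{converse}).

For the approximation problem we obtain the following.

\begin{cor}\label{approx}
Let $0<p\leq1$, let $u$ be as in \eqref{baeta}, and let $\omega=\varphi^{-(n+2p)}$, where $\varphi$ is positive, continuous, and convex on $\epi u$. Then
\begin{align*}
\lim_{m\to+\infty}m^{\frac{2p}{n}}\triangle_p(u,P^c_{(m)},\omega)\leq\delta_{p,n}\Bigl(\frac{a_n}{2}\int_{\epi u}\varphi^{-(n+2)}\Bigr)^{p}\Bigl(\int_{\dom u}\varphi(x,u(x))^{-n}\dif x\Bigr)^{1-p}.
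\end{align*}
The constant is optimal for all such $p$ and all $n$.
\end{cor}

In Section \ref{framework} we also fix the weight $e^{-t}$ and maximize over the function alone. We find the exact range of $p$ in which the supremum is finite. In contrast with \eqref{caglar}, every extremal density has compact support. For $n=1$ we solve the problem for every $p$. For instance,
\begin{align*}
\Bigl(\int(v'')^{1/3}e^{-v/3}\dif x\Bigr)^3\leq4\pi^2\int e^{-v}\dif x,
\end{align*}
with equality for $e^{-v(x)}=\cos^2x$ on $(-\pi/2,\pi/2)$.

\section{Preliminaries}\label{tools}
We write $B^k$ for the Euclidean unit ball in $\R^k$. All convex sets in $\R^{n+1}$ that we consider have non-empty interior.

\paragraph{Convex sets.}
We refer to \cite{schneider,hug} for the facts in this paragraph. Let $C\subset\R^{n+1}$ be closed and convex. A point $z\in\bd C$ is \emph{normal} if, near $z$, the boundary is the graph over a supporting hyperplane of a function $\frac12q(y)+o(\|y\|^2)$, where $q$ is a quadratic form. Then $\kappa_C(z)=\det q$, and the outer unit normal $\nu(z)$ is unique. Almost every boundary point is normal. If a normal point belongs to a segment in $\bd C$, its curvature is zero.

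An invertible linear map $A$ multiplies the curvature at a normal point by $|\det A|^{-2}\|A^{-t}\nu\|^{-(n+2)}$, and its Jacobian on the tangent hyperplane is $|\det A|\,\|A^{-t}\nu\|$. Hence
\begin{align}\label{linear}
A\text{ multiplies the element }\kappa_C^{\frac1{n+2}}\dif\Hn\text{ by }|\det A|^{\frac{n}{n+2}}.
\end{align}

We need the following case of the $L_p$ affine isoperimetric inequality.

\begin{lema}[\cite{lutwak,hug}]\label{centro}
If the convex body $K\subset\R^{n+1}$ has its centroid at the origin, then
\begin{align*}
\int_{\bd K}\kappa_K(z)^{\frac12}\,(z\cdot\nu(z))^{-\frac n2}\dif\Hn(z)\leq\sigma_n,
\end{align*}
and equality implies that $K$ is an ellipsoid.
\end{lema}

\noindent Indeed, $\int z\cdot\nu=(n+1)V_{n+1}(K)$ and $\int\kappa_K(z\cdot\nu)^{-(n+1)}\leq(n+1)V_{n+1}(K^\circ)$, where $K^\circ$ is the polar body. The lemma follows from the Cauchy--Schwarz inequality and the Blaschke--Santal\'o inequality with its equality case.

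\paragraph{Weights and projective maps.}
We call a weight $\omega$ on a closed convex set $C$ \emph{admissible} if $\omega=\varphi^{-(n+2)}$, where $\varphi:C\to(0,+\infty]$ is convex, lower semicontinuous, and finite on $\interior C$. These are densities of $(-1)$-concave measures in the sense of Borell \cite{borell}. We use the definitions \eqref{weighted} also for unbounded $C$.

If $K$ is a convex body and $\varphi:K\to[0,+\infty]$ is convex and finite on $\interior K$, then
\begin{align}\label{positive}
\int_K\varphi^{-(n+2)}\dif z<+\infty\quad\text{implies}\quad\varphi>0\text{ on }K.
\end{align}
To see this, suppose $\varphi(z_0)=0$ and take a closed ball in $\interior K$ that misses $z_0$. On the convex hull of $z_0$ and this ball we have $\varphi(z)\leq c\|z-z_0\|$, so the integral diverges.

For $\ell(z)=1+b\cdot z$, let $T(z)=z/\ell(z)$. This is a diffeomorphism from $\{\ell>0\}$ onto $\{w:b\cdot w<1\}$ that maps segments to segments. A computation gives
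\begin{align}\label{expansion}
T(z+y)=T(z)+\frac{\mathrm{D}T(z)\,y}{1+b\cdot y/\ell(z)},\qquad\det\mathrm{D}T(z)=\ell(z)^{-(n+2)}.
\end{align}
We transport a function $g$ by setting $\tilde g(Tz)=g(z)/\ell(z)$, that is,
\begin{align}\label{transport}
\tilde g(w)=(1-b\cdot w)\,g\Bigl(\frac{w}{1-b\cdot w}\Bigr).
\end{align}
This operation preserves convexity and order, and it is a bijection on affine functions. By \eqref{expansion} it also preserves the integral of $g^{-(n+2)}$ for $g\geq0$. The invariance in the next lemma is implicit in the floating body interpretation of $\Omega_\omega$ (see \cite{werner,blw}). We give a direct proof.

\begin{lema}\label{projective}
Let $\omega=\varphi^{-(n+2)}$ be admissible on $C$, with $V_\omega(C)<+\infty$. Suppose that $\ell>0$ on $C$ and that $T(C)$ is bounded, with closure $K$. Then $\tilde\omega=\tilde\varphi^{-(n+2)}$ extends to an admissible weight on $K$, and
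\begin{align*}
V_{\tilde\omega}(K)=V_\omega(C),\qquad\Omega_{\tilde\omega}(K)=\Omega_\omega(C).
\end{align*}
\end{lema}

\begin{proof}
We have $T(C)=K\cap\{b\cdot w<1\}$. The rest of $K$ lies in a hyperplane and contributes to neither functional. The first identity follows from \eqref{expansion}. The lower semicontinuous extension of $\tilde\varphi$ to $K$ is convex, and it is positive by \eqref{positive}.

Let $z$ be a normal point of $C$. The map $y\mapsto y/(1+b\cdot y/\ell(z))$ multiplies each vector by a scalar $1+O(\|y\|)$. It therefore takes a graph $\frac12q+o(\|\cdot\|^2)$ to a graph of the same form, with the same $q$. By \eqref{expansion}, the map $T$ thus changes the curvature and the surface element at $z$ exactly as the linear map $\mathrm{D}T(z)$ does. By \eqref{linear}, it multiplies $\kappa_C^{1/(n+2)}\dif\Hn$ by $\ell^{-n}$. This factor cancels, because $\tilde\omega(Tz)^{n/(n+2)}=\ell(z)^n\omega(z)^{n/(n+2)}$.
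\end{proof}

\paragraph{Convex functions.}
We use the following properties of epi-convergence \cite[Proposition 7.2, Theorems 7.6 and 7.17]{rw}. Suppose a sequence in $\Conv(\R^n)$ is uniformly bounded above on a ball and bounded below by a fixed continuous function. Then a subsequence $v_j$ epi-converges to some $v\in\Conv(\R^n)$. For such a sequence, $v(x)\leq\liminf v_j(x_j)$ whenever $x_j\to x$, and $v_j\to v$ uniformly on compact subsets of $\interior(\dom v)$.

The function $\det\D v$ is the density of the absolutely continuous part of the Monge--Amp\`ere measure. Hence, for compact $X\subset\interior(\dom v)$,
\begin{align}\label{ma}
\int_X\det\D v\dif x\leq V_n(\partial v(X)).
\end{align}

\begin{lema}[\cite{bl}, special case of Theorem 1]\label{usc}
Let $0<\theta<1$. If convex functions $v_j$ with a common Lipschitz constant converge uniformly to $v$ on a cube $Q$, then
\begin{align*}
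\limsup_{j\to+\infty}\int_Q(\det\D v_j)^\theta\dif x\leq\int_Q(\det\D v)^\theta\dif x.
\end{align*}
\end{lema}

\section{A Geometric Framework and Applications}\label{framework}
We derive Theorem \ref{main} from an inequality for closed convex sets. A \emph{solid paraboloid} is an image of $\{(x,t):t\geq\|x\|^2\}$ under an invertible affine map.

\begin{teo}\label{geometric}
Let $\omega$ be an admissible weight on a closed convex set $C\subset\R^{n+1}$, with $V_\omega(C)<+\infty$. Then
\begin{align}\label{wai}
\Omega_\omega(C)^{\frac{n+2}{n}}\leq a_nV_\omega(C).
\end{align}
Equality holds if and only if $C$ is an ellipsoid or a solid paraboloid and $\omega^{-1/(n+2)}$ is affine on $C$.
\end{teo}

Inequality \eqref{wai} characterizes the admissible weights.

\begin{teo}\label{converse}
Let $\omega$ be positive and locally Lipschitz on an open convex set $U\subset\R^{n+1}$. The following are equivalent:
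\begin{itemize}
\item[(1)] $\omega^{-1/(n+2)}$ is convex on $U$;
\item[(2)] \eqref{wai} holds for every convex body $C\subset U$;
\item[(3)] \eqref{wai} holds for every ellipsoid $C\subset U$.
\end{itemize}
\end{teo}

\noindent This is an affine analogue of a theorem of Beckenbach and Rad\'o \cite{br}: a conformal metric $\lambda|\mathrm{d}z|$ in the plane satisfies the Euclidean isoperimetric inequality on all discs exactly when $\log\lambda$ is subharmonic.

Our first application concerns random polytopes. Let $\omega$ be a positive continuous probability density on a convex body $C$. Let $f_N$ be the expected number of vertices of the convex hull of $N$ independent points with this density. By \cite{bfh}, the limit of $N^{-n/(n+2)}f_N$ is $\Omega_\omega(C)$ times a positive constant that depends only on $n$. A positive affine function that is log-convex is constant, so Theorem \ref{geometric} gives the following.

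\begin{cor}
Among all positive continuous log-concave probability densities on convex bodies in $\R^{n+1}$, the limit of $N^{-n/(n+2)}f_N$ is largest precisely for the uniform densities on ellipsoids.
\end{cor}

We now fix the weight $\omega(x,t)=e^{-t}$. The weighted volume of $\epi v$ is then $M(v)=\int e^{-v}\dif x$. We write $Z_p(v)=Z_p(v,e^{-t})$ and define
\begin{align*}
c_{p,n}=\sup\Bigl\{\frac{Z_p(v)^{\frac{n+2p}{n}}}{M(v)}:\ v\in\Conv(\R^n),\ M(v)<+\infty\Bigr\}.
\end{align*}
The quotient is invariant under invertible affine changes of variables and under adding a constant to $v$.

The supremum does not change if we allow only the functions in \eqref{baeta}. Indeed, restrict $v$ to a large convex body in $\interior(\dom v)$ after mollifying and adding $\varepsilon\|x\|^2$. The Hessians converge almost everywhere, and Fatou's lemma applies. Thus $2^{-p}\delta_{p,n}c_{p,n}$ is the supremum of the limit in \eqref{baeta} over those $u$ for which $e^{-u}$ is a probability density.

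\begin{teo}\label{exponential}
Let $p>0$.
\begin{itemize}
\item[(i)] The constant $c_{p,n}$ is finite if and only if $p(n-1)<n$. In this case the supremum is attained, and every maximizer has bounded domain.
\item[(ii)] If $p\leq1$, then $(2\pi e)^p<c_{p,n}<a_n^p$. In particular, $c_{p,n}\to(2\pi e)^p$ as $n\to+\infty$.
\item[(iii)] With $\mathrm{B}$ denoting the beta function,
\begin{align*}
c_{p,1}=(1+p)\Bigl(1+\frac1p\Bigr)^p\,\mathrm{B}\Bigl(\frac12,\frac1{2p}\Bigr)^{2p}.
\end{align*}
Up to the invariances above, the only maximizer for $n=1$ is given by $e^{-v(x)}=(\cos x)^{1+1/p}$ on $\dom v=(-\pi/2,\pi/2)$.
\end{itemize}
\end{teo}

\noindent For $n\geq2$ we do not determine the exact value of $c_{p,n}$ or the shape of the maximizers. The threshold $p=n/(n-1)$ also appears in the entropy estimates of Gao and Wellner \cite{gw} for convex functions on a ball. As $p\to0$, the rescaled maximizers in (iii) tend to the Gaussian, which is extremal in \cite{aksw}.

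\section{Proof of Theorem \ref{geometric} and Theorem \ref{converse}}
Lemma \ref{centro} requires the origin to be the centroid. To compare boundary values of $\omega$ with interior values, we need the origin to be a maximum point of $\omega$. The main step is to meet both requirements by a projective map. For the spherical weight, the resulting position is the one found by Gao, Hug, and Schneider \cite{ghs} and used in \cite{bw}. We extend their variational argument to all admissible weights.

\begin{prop}\label{position}
Let $\omega=\varphi^{-(n+2)}$ be admissible on a convex body $K$. By translations, multiplication of $\varphi$ by a positive constant, and one map as in Lemma \ref{projective}, we can arrange that the centroid of $K$ is the origin and that $\varphi\geq\varphi(0)=1$ on $K$.
\end{prop}

\begin{proof}
Let $\mathcal{A}$ be the set of affine functions $g$ with $0\leq g\leq\varphi$ on $K$. It is compact, since $\varphi$ is bounded on a ball. It contains a positive constant, since $\varphi$ is positive and lower semicontinuous. By Fatou's lemma,
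\begin{align*}
F(g)=\int_Kg^{-(n+2)}\dif z
\end{align*}
attains a finite minimum on $\mathcal{A}$ at some $\ell$. By \eqref{positive}, $\ell>0$ on $K$.

Translate so that $0\in K$, and scale $\varphi$ so that $\ell(0)=1$. Then apply $T(z)=z/\ell(z)$. The operation \eqref{transport} maps $\mathcal{A}$ onto the corresponding set for $T(K)$ and $\tilde\varphi$, and it preserves $F$. We may therefore assume that the minimizer is the constant $1$. In particular, $\varphi\geq1$.

Let $z_0\in\interior K$ be the centroid, and let $g\leq\varphi$ be affine with $g(z_0)=\varphi(z_0)$. For small $s>0$, the function $1+s(g-1)$ belongs to $\mathcal{A}$. Hence
\begin{align*}
0\leq\frac{\mathrm{d}}{\mathrm{d}s}\Big|_{s=0}F(1+s(g-1))=-(n+2)\,V_{n+1}(K)\,(g(z_0)-1).
\end{align*}
Thus $\varphi(z_0)=1$, and it remains to move $z_0$ to the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geometric}]
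First let $C=K$ be a convex body. The operations in Proposition \ref{position} preserve the quotient $\Omega_\omega^{(n+2)/n}/V_\omega$. They and their inverses also preserve the property that $K$ is an ellipsoid and $\varphi$ is affine. So we may assume that $K$ and $\varphi$ are in the position of Proposition \ref{position}.

For $z\in\bd K$ and $0\leq s<1$, convexity gives $\varphi(sz)\leq\varphi(z)$, with strict inequality if $\varphi(z)>1$. Therefore
\begin{align}\label{rays}
V_\omega(K)=\int_{\bd K}(z\cdot\nu)\int_0^1s^n\omega(sz)\dif s\dif\Hn(z)\geq\frac1{n+1}\int_{\bd K}(z\cdot\nu)\,\omega\dif\Hn.
\end{align}
By H\"older's inequality, Lemma \ref{centro}, and \eqref{rays},
\begin{align*}
\Omega_\omega(K)^{\frac{n+2}{n}}
&\leq\Bigl(\int_{\bd K}\kappa_K^{\frac12}(z\cdot\nu)^{-\frac n2}\dif\Hn\Bigr)^{\frac2n}\int_{\bd K}(z\cdot\nu)\,\omega\dif\Hn\\
&\leq\sigma_n^{2/n}(n+1)\,V_\omega(K).
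\end{align*}
This is \eqref{wai}.

If equality holds, then $K$ is an ellipsoid by Lemma \ref{centro}, and $\varphi=1$ almost everywhere on $\bd K$ by \eqref{rays}. Lower semicontinuity and convexity give $\varphi\leq1$ on $K$, so $\varphi\equiv1$. Conversely, let $K$ be an ellipsoid and let $\varphi$ be affine. We may assume $0\in K$ and $\varphi(0)=1$. Lemma \ref{projective} with $\ell=\varphi$ then produces an ellipsoid with weight $1$, for which equality holds.

Now let $C$ be unbounded, with $0\in\interior C$. If $C$ contains a line, then $\Omega_\omega(C)=0$ and the inequality is strict. Otherwise the polar set $C^\circ$ contains a ball $-b+\varepsilon B^{n+1}$, which means that $\ell(z)=1+b\cdot z\geq\varepsilon\|z\|$ on $C$. Hence $\ell>0$ on $C$ and $T(C)$ is bounded. Lemma \ref{projective} reduces \eqref{wai} to the convex body $K$, the closure of $T(C)$. Since $C$ is unbounded, the hyperplane $\{b\cdot w=1\}$ supports $K$. The map $T^{-1}$ sends this hyperplane to infinity, so $K$ is an ellipsoid exactly when $C$ is a solid paraboloid. Also, $\tilde\varphi$ is affine exactly when $\varphi$ is. This settles the equality case.
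\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
In view of Theorem \ref{geometric}, we only have to show that (3) implies (1). Put $\varphi=\omega^{-1/(n+2)}$ and fix an invertible matrix $A$. Let $\mathbb{E}_S,\Var_S$ and $\mathbb{E}_B,\Var_B$ denote mean and variance for $y$ uniformly distributed on $\mathbb{S}^n$ and on $B^{n+1}$, respectively. For $z\in U$ and small $r>0$, let $X(y)=\varphi(z+rAy)$. By \eqref{linear}, inequality \eqref{wai} for the ellipsoid $z+rAB^{n+1}$ reads
\begin{align}\label{means}
(\mathbb{E}_SX^{-n})^{-\frac1n}\geq(\mathbb{E}_BX^{-(n+2)})^{-\frac1{n+2}}.
\end{align}
Locally uniformly in $z$, we have $X=\varphi(z)+O(r)$. For either distribution and $q>0$, Taylor's formula thus gives
\begin{align*}
(\mathbb{E}X^{-q})^{-\frac1q}=\mathbb{E}X-\frac{q+1}{2\varphi(z)}\Var X+O(r^3).
\end{align*}
Define $L_rg(z)=r^{-2}\bigl(\mathbb{E}_S\,g(z+rAy)-\mathbb{E}_B\,g(z+rAy)\bigr)$. Then \eqref{means} yields
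\begin{align}\label{variance}
L_r\varphi(z)\geq\frac{(n+1)\Var_SX-(n+3)\Var_BX}{2\varphi(z)\,r^2}+O(r).
\end{align}
The right side is locally bounded, uniformly in $r$. The covariance matrices of the two distributions are $I/(n+1)$ and $I/(n+3)$. Hence, if $\varphi$ is differentiable at $z$, both $(n+1)r^{-2}\Var_SX$ and $(n+3)r^{-2}\Var_BX$ tend to $\|A^t\nabla\varphi(z)\|^2$. By Rademacher's theorem, the right side of \eqref{variance} tends to zero almost everywhere as $r\to0$.

Let $\psi\geq0$ be smooth with compact support in $U$. Both distributions are symmetric, so $\int\varphi\,L_r\psi=\int\psi\,L_r\varphi$ for small $r$. Moreover,
\begin{align*}
L_r\psi\to\frac{\tr(A^t\,\D\psi\,A)}{(n+1)(n+3)}\quad\text{uniformly as }r\to0.
\end{align*}
Dominated convergence in \eqref{variance} gives $\int\varphi\,\tr(A^t\,\D\psi\,A)\dif z\geq0$. Letting $AA^t$ tend to $e\otimes e$, we see that $\partial_e^2\varphi\geq0$ in the sense of distributions for every vector $e$. Thus $\varphi$ is convex.
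\end{proof}

\section{Proof of Theorem \ref{main} and Theorem \ref{exponential}}
Throughout this section we put
\begin{align*}
\theta=\frac{p}{n+2p},\qquad\alpha=1-2\theta=\frac{n}{n+2p}.
\end{align*}

\begin{proof}[Proof of Theorem \ref{main}]
Over $\interior(\dom u)$, the boundary of $\epi u$ has curvature $(1+\|\nabla u\|^2)^{-(n+2)/2}\det\D u$ almost everywhere, and its surface element is $(1+\|\nabla u\|^2)^{1/2}\dif x$. Every other boundary point lies on a vertical ray in the boundary, so the curvature vanishes there wherever it is defined. Hence $\Omega_\omega(\epi u)=Z_1(u,\omega)$, and Theorem \ref{geometric} applies. If an epigraph is a solid paraboloid, its axis is vertical. This happens exactly when $u$ is a quadratic polynomial with positive definite Hessian.
\end{proof}

\begin{proof}[Proof of Corollary \ref{approx}]
Since $(n+2)\theta\leq1$, H\"older's inequality for the measure $\varphi(x,u(x))^{-n}\dif x$ gives
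\begin{align*}
Z_p(u,\omega)^{\frac{n+2p}{n}}\leq Z_1(u,\varphi^{-(n+2)})^{\frac{(n+2)p}{n}}\Bigl(\int_{\dom u}\varphi(x,u(x))^{-n}\dif x\Bigr)^{1-p}.
\end{align*}
Now apply Theorem \ref{main} and \eqref{baeta}. For optimality, take $\varphi(x,t)=1+|t|$ and let $u$ be the restriction of $\|x\|^2/2$ to $RB^n$. Then the last display is an equality. As $R\to+\infty$, all integrals converge to those of an equality case of Theorem \ref{main}.
\end{proof}

For Theorem \ref{exponential}, note that
\begin{align}\label{moment}
Z_p(v)=\int_{\dom v}\bigl(e^{2v}\det\D v\bigr)^\theta e^{-v}\dif x,
\end{align}
and that $p(n-1)<n$ is equivalent to $(n+1)\theta<1$.

Call $v\in\Conv(\R^n)$ \emph{normalized} if $\min v=0$ and $B^n\subseteq\{v\leq1\}\subseteq nB^n$. Any $v$ with $M(v)<+\infty$ has compact sublevel sets. By John's theorem, it can be normalized by an affine change of variables and an additive constant. If $v$ is normalized and $v(x_0)=0$, then convexity gives $v(x)\geq\|x-x_0\|/(2n)$ whenever $\|x-x_0\|>2n$. Thus
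\begin{align}\label{growth}
v(x)\geq\frac{\|x\|}{2n}-2,\qquad x\in\R^n.
\end{align}

\begin{lema}\label{compact}
Let $p(n-1)<n$. Then $Z_p$ is bounded on the normalized functions. If normalized functions $v_j$ epi-converge to $v$, then $M(v_j)\to M(v)\in(0,+\infty)$ and $\limsup Z_p(v_j)\leq Z_p(v)$.
\end{lema}

\begin{proof}
Let $v$ be normalized and let $K_t=\{v\leq t\}$ for $t\geq1$. By \eqref{growth}, $V_n(K_t)\leq ct^n$. Here and below, $c$ denotes constants that depend only on $n$ and $p$. For $i\geq1$, the shell
\begin{align*}
S_i=(1-2^{-i})K_t\setminus(1-2^{1-i})K_t
\end{align*}
has volume at most $n2^{-i}V_n(K_t)$. If $x\in(1-2^{-i})K_t$, then $x+2^{-i}B^n\subseteq K_t$, so every subgradient at $x$ has norm at most $2^it$. By H\"older's inequality and \eqref{ma},
\begin{align*}
\int_{K_t}(\det\D v)^\theta\dif x\leq c\sum_{i\geq1}(2^it)^{n\theta}(2^{-i}t^n)^{1-\theta}\leq ct^n,
\end{align*}
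because $(n+1)\theta<1$. Hence $Z_p(v)\leq c\sum_{t=1}^{\infty}t^ne^{-\alpha(t-1)}$, which is the first claim.

For the second claim, $e^{-v_j}\to e^{-v}$ off the boundary of $\dom v$, and hence in $L^1$ by \eqref{growth}. This gives the statement about $M$. Given $\varepsilon>0$, choose a finite union $X\subset\interior(\dom v)$ of non-overlapping closed cubes such that $\int_{\R^n\setminus X}e^{-v}<\varepsilon$ and $v$ oscillates by less than $\varepsilon$ on each cube. The $v_j$ converge uniformly near $X$, so they eventually have a common Lipschitz constant on each cube. By Lemma \ref{usc},
\begin{align*}
\limsup_{j\to+\infty}\int_X(\det\D v_j)^\theta e^{-\alpha v_j}\dif x\leq e^{\varepsilon}Z_p(v).
\end{align*}
Fix $p'>p$ with $p'(n-1)<n$, and let $\theta'=p'/(n+2p')$. By \eqref{moment} and H\"older's inequality, the contribution of $\R^n\setminus X$ to $Z_p(v_j)$ is at most $Z_{p'}(v_j)^{\theta/\theta'}\varepsilon^{1-\theta/\theta'}$ for large $j$. Since $Z_{p'}(v_j)$ is bounded, we conclude by letting $\varepsilon\to0$.
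\end{proof}

For a closed half-space $H$, let $v_H$ be equal to $v$ on $H$ and to $+\infty$ elsewhere. The next lemma shows that no tail of a maximizer is nearly flat.

\begin{lema}\label{tails}
Let $p(n-1)<n$. There is $c_0>0$, depending only on $n$ and $p$, with the following property. If $v$ attains $c_{p,n}$ and $H$ is a closed half-space such that $v_H$ is normalized, then $Z_p(v_H)\geq c_0$.
\end{lema}

\begin{proof}
After a rotation, $H=\{x_1\geq-h\}$ with $h\geq1$. Let
\begin{align*}
g(x)=\frac{\sqrt{1+\|x\|^2}}{2n}+10x_1+6.
\end{align*}
By \eqref{growth} for $v_H$, the open set $\{g<v\}$ contains $\bd H$. On $\frac12B^n$ we have $g>1\geq v$. Define $\bar v=\max\{v,g\}$ on $H$ and $\bar v=v$ off $H$. Then $\bar v$ has the same domain as $v$, and near every point it coincides with $v$ or with $\max\{v,g\}$. So $\bar v\in\Conv(\R^n)$.

Since $M(\bar v)\leq M(v)$, maximality gives $Z_p(\bar v)\leq Z_p(v)$, and $Z_p(v)$ is finite by Lemma \ref{compact}. Subtracting the common contribution of $\R^n\setminus H$, we obtain
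\begin{align*}
Z_p(v_H)\geq Z_p(\bar v_H)\geq\int_{\frac12B^n}(\det\D g)^\theta e^{-\alpha g}\dif x.
\end{align*}
The last integral is positive, and we take it as $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponential} (i)]
Suppose that $(n+1)\theta\geq1$. Let $v(x)=-\varepsilon\log(1-\|x\|^2)$ on $\interior B^n$. Then $M(v)\leq V_n(B^n)$ and $\det\D v=(2\varepsilon)^n(1+\|x\|^2)(1-\|x\|^2)^{-(n+1)}$. Thus
\begin{align*}
Z_p(v)\geq(2\varepsilon)^{n\theta}\int_{B^n}(1-\|x\|^2)^{\alpha\varepsilon-(n+1)\theta}\dif x.
\end{align*}
If $(n+1)\theta>1$, this is infinite for small $\varepsilon$. If $(n+1)\theta=1$, it is of order $\varepsilon^{-\theta}$ as $\varepsilon\to0$. In both cases $c_{p,n}=+\infty$.

Now let $(n+1)\theta<1$. A normalized maximizing sequence has an epi-convergent subsequence. By Lemma \ref{compact}, $c_{p,n}$ is finite and the limit is a maximizer.

Suppose that a maximizer $v$ has unbounded domain. We shall find tails of $v$ that contradict Lemma \ref{tails}. We may assume that $x_1$ is unbounded above on $\dom v$. The function
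\begin{align*}
r(t)=\max\{x_1:v(x)\leq t\},\qquad t\geq\min v,
\end{align*}
is concave, increasing, and unbounded. Its right derivative $r'$ is therefore positive and non-increasing, and it is not integrable at infinity. For each $j\geq2$ there is $t>\min v+j$ such that
\begin{align}\label{slow}
r'(t-j)\leq(1+1/j)\,r'(t+j),
\end{align}
since otherwise $r'$ would decay exponentially. For this $t$, put
\begin{align*}
\ell(x)=t+\frac{x_1-r(t)}{r'(t)},\qquad H=\{\ell\geq t\}.
\end{align*}
Concavity of $r$ gives $\ell\leq v$. Also $v_H\in\Conv(\R^n)$ and $\min v_H=t$.

Choose $x^\pm$ with $v(x^\pm)\leq t\pm j$ and $x_1^\pm=r(t\pm j)$. By \eqref{slow},
\begin{align*}
t\pm j-1\leq\ell(x^\pm)\leq v(x^\pm)\leq t\pm j.
\end{align*}
Hence $v\leq\ell+1$ on the segment $[x^-,x^+]$. This segment meets $\bd H$ in a point $y$ with $v(y)\leq t+1$.

Normalize $v_H$, and call the result $w_j$. Let $v_j$, $\ell_j$, and $y_j$ be obtained from $v$, $\ell$, and $y$ by the same transformation. Then $y_j\in nB^n$. On $B^n$ we have $0\leq\ell_j\leq v_j\leq1$, so $\|\nabla\ell_j\|\leq1$ and $v_j(x)\geq\ell_j(x)\geq-\|x\|$ on $\R^n$. The values of $\ell_j$ at the ends of the transformed segment differ from $\ell_j(y_j)$ by at least $j-1$. So this segment extends a distance of at least $j-1$ on both sides of $y_j$.

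Pass to a subsequence along which the points $y_j$ and the directions of the segments converge, $\ell_j\to\ell_\infty$, and $v_j$ and $w_j$ epi-converge to $v_\infty$ and $w_\infty$. Then $v_\infty-\ell_\infty\leq1$ on a whole line. A lower semicontinuous convex function that is bounded above on a line is constant on every parallel line. Thus $\det\D v_\infty=0$ almost everywhere on its domain. On any compact subset of $\interior(\dom w_\infty)$, the functions $w_j$ are eventually finite and hence equal to $v_j$. So $w_\infty=v_\infty$ on $\interior(\dom w_\infty)$, and $Z_p(w_\infty)=0$. But each $v_j$ is a maximizer, so Lemmas \ref{tails} and \ref{compact} give $Z_p(w_\infty)\geq c_0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponential} (ii)]
Let $v$ be a maximizer with $M(v)=1$. By \eqref{moment} and Jensen's inequality, $Z_p(v)^{1/\alpha}\leq Z_1(v)^{(n+2)p/n}$. The function $e^{t/(n+2)}$ is convex and not affine, so the right side is less than $a_n^p$ by Theorem \ref{main}. For the lower bound, $v(x)=\|x\|^2/2$ has quotient
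\begin{align*}
(2\pi)^p\Bigl(1+\frac{2p}{n}\Bigr)^{\frac n2+p}>(2\pi e)^p.
\end{align*}
Finally, $a_n\to2\pi e$ by Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponential} (iii)]
Let $n=1$ and $k=1+1/p$, so that $\theta=1/(k+1)$ and $1-3\theta=(k-2)\theta$. Put
\begin{align*}
J=\int_0^{\pi/2}\cos^{k-2}s\dif s=\frac{k}{k-1}\int_0^{\pi/2}\cos^ks\dif s=\frac12\,\mathrm{B}\Bigl(\frac12,\frac1{2p}\Bigr).
\end{align*}
The function $v_0=-k\log\cos$ on $(-\pi/2,\pi/2)$ has $M(v_0)=2J(k-1)/k$ and $Z_p(v_0)=2k^\theta J$. Its quotient is the stated constant. By invariance, it suffices to consider $v$ with $\min v=0$ and $M(v)=M(v_0)$. We show that $Z_p(v)\leq2k^\theta J$, with equality only for translates of $v_0$.

Let $Z_+$ and $M_+$ be the contributions to $Z_p(v)$ and $M(v)$ from the right of the set $\{v=0\}$. Define $Z_-$ and $M_-$ in the same way on the left. With the concave function $r(t)=\max\{x:v(x)\leq t\}$, set
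\begin{align*}
x(s)=r(-k\log\cos s),\qquad\eta=x',\qquad y=\eta\cot s,\qquad\beta=-y'\sin^2s
\end{align*}
for $0<s<\pi/2$. Here $x'$ is the right derivative and $y'$ is the almost everywhere derivative. The function $y=k\,r'(-k\log\cos s)$ is non-negative and non-increasing, so $\beta\geq0$.

On the interval $\{y>0\}$, the map $x(s)$ is a locally bi-Lipschitz parametrization of the part of $\interior(\dom v)$ to the right of $\{v=0\}$. There $e^{-v}=\cos^ks$, and almost everywhere $v'=k/y$ and $v''=k\beta/(\eta^3\cos^2s)$. Hence
\begin{align*}
M_+=\int_0^{\pi/2}\eta\cos^ks\dif s,\qquad Z_+=k^\theta\int_{\{y>0\}}\beta^\theta\eta^{1-3\theta}\cos^{k-2}s\dif s.
\end{align*}
We claim that
\begin{align}\label{branch}
k^{-\theta}Z_+\leq k\theta M_++2\theta J,
\end{align}
with equality only if $\eta=1$ almost everywhere.

Suppose first that $p<1$, so $k>2$. The weighted arithmetic-geometric mean inequality gives
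\begin{align}\label{amgm}
\beta^\theta\eta^{1-3\theta}\leq\theta\beta+(k-2)\theta\eta+2\theta,
\end{align}
with equality only if $\beta=\eta=1$. Since $y$ is non-increasing and $M_+$ is finite, $s^2y(s)\to0$ as $s\to0$, and $\eta\cos^{k-2}s$ is integrable. The singular part of the distributional derivative of $y$ is non-positive. Integration by parts therefore gives
\begin{align*}
\int_0^{\pi/2}\beta\cos^{k-2}s\dif s
&\leq\int_0^{\pi/2}y\,(\sin^2s\cos^{k-2}s)'\dif s\\
&=kM_+-(k-2)\int_0^{\pi/2}\eta\cos^{k-2}s\dif s.
\end{align*}
Together with \eqref{amgm}, this proves the claim.

Suppose now that $p\geq1$, so $1<k\leq2$. Put $Y=y^{k-1}$ and
\begin{align*}
\gamma=\frac{-Y'\sin^ks}{(k-1)\cos^{k-2}s}.
\end{align*}
On $\{y>0\}$ we have $\gamma^\theta=\beta^\theta\eta^{1-3\theta}$. We use Fubini's theorem with $\int_s^{\pi/2}(-Y')\leq Y(s)$, and then the inequality $\eta^{k-1}\leq(k-1)\eta+2-k$. This gives
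\begin{align*}
\int_0^{\pi/2}\gamma\cos^{k-2}s\dif s
&\leq\frac1{k-1}\int_0^{\pi/2}Y\,(\sin^ks)'\dif s\\
&=\frac{k}{k-1}\int_0^{\pi/2}\eta^{k-1}\cos^ks\dif s\leq kM_++(2-k)J.
\end{align*}
Now \eqref{branch} follows from $\gamma^\theta\leq\theta\gamma+k\theta$. Equality forces $\gamma=1$ and $Y(s)=\int_s^{\pi/2}(-Y')$ almost everywhere. Then $Y=\cot^{k-1}s$, that is, $\eta=1$. The claim is proved.

The same estimate holds for $Z_-$ and $M_-$. Since $Z_p(v)=Z_++Z_-$ and $M_++M_-\leq M(v)$, we conclude that
\begin{align*}
k^{-\theta}Z_p(v)\leq k\theta M(v_0)+4\theta J=2(k+1)\theta J=2J.
\end{align*}
If equality holds, then $\{v=0\}$ is a single point and $\eta=1$ on both sides of it. Hence $v$ is a translate of $v_0$.
\end{proof}

\end{document}
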